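\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Houdini}{$\ell_1$-\textsc{Houdini}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{The Worst-Case Number of Homotopy Steps for\\
$\ell_1$-Minimization with $\ell_\infty$-Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

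\begin{document}
\maketitle

\begin{abstract}
The \Houdini{} algorithm of Brauer, Lorenz and Tillmann follows the solution
path of $\ell_1$-minimization under the constraint
$\norm{Ax-b}_\infty\le\delta$ and is known to stop after finitely many
iterations. We determine how many iterations it needs in the worst case. For
$m\times n$ matrices of rank at most $r$, the answer is
$(mn/r^2)^{\floor{r/2}}+(m/r)^{\ceil{r/2}}$, up to a factor $2^{O(r)}$ in
either direction. For the Dantzig selector with $r$ observations and $p$
variables it is $(p/r)^{r-1}$, with the same precision. The latter is roughly
the square of the known upper bound for $\ell_1$-regularized least squares.
Whatever the rank, the number of iterations is less than $2.05^{m+n}$, whereas
counting sign patterns gives $3^{m+n}$. None of the upper bounds requires
uniqueness or nondegeneracy.

The lower bounds come from instances in which the rows and the columns each
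realize a long parametric path in the same $r$-dimensional space, so that the
two lengths multiply.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse solutions of approximately satisfied linear systems can be computed from
\begin{equation}\label{eq:P}\tag{P$_\delta$}
  \min_{x\in\R^n}\norm{x}_1\quad\st\quad\norm{Ax-b}_\infty\le\delta,
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$ and $\delta\ge0$. Since a suitable
$\delta$ is rarely known in advance, one often wants the solutions for all
values of this parameter. Brauer, Lorenz and Tillmann~\cite{BLT} designed the
primal-dual homotopy method \Houdini{} for this task. Their main theorem
\cite[Theorem~2.4]{BLT} states that it reaches an optimal solution in finitely
many iterations. Its proof shows that no sign pattern of $x$ and of the active
constraints occurs twice, which gives a bound of order $3^{m+n}$.

In the main applications of~\eqref{eq:P}, such a bound ignores an important
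feature of the data.
\begin{itemize}
\item For a design $X\in\R^{r\times p}$ and a response $c\in\R^r$, the
  \emph{Dantzig selector}~\cite{CT} solves
  \begin{equation}\label{eq:DS}\tag{DS$_\delta$}
    \min_{x\in\R^p}\norm{x}_1\quad\st\quad
    \norm{X^\top(Xx-c)}_\infty\le\delta .
  \end{equation}
  Here $A=X^\top X$ is $p\times p$, but its rank is at most the number $r$ of
  observations, which is typically much smaller than $p$.
\item In \emph{sparse discriminant analysis}~\cite{CL} and \emph{precision
  matrix estimation}~\cite{CLL}, $A$ is a sample covariance matrix. Its rank is
  at most the sample size, and $b$ need not lie in its range.
\end{itemize}

In this paper, we replace finite termination by matching upper and lower bounds
in terms of the size and the rank. For $1\le r\le\min\{m,n\}$, let $N(m,n,r)$ be
the largest number of iterations of \Houdini{} on a feasible instance
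of~\eqref{eq:P} with $\rank A\le r$. We prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:main}
  \tfrac14\bigl(\tfrac23\bigr)^r\,\Phi\;\le\;N(m,n,r)\;\le\;23^r\,\Phi,
  \qquad\text{where}\quad
  \Phi:=\Bigl(\frac{mn}{r^2}\Bigr)^{\floor{r/2}}
       +\Bigl(\frac mr\Bigr)^{\ceil{r/2}} .
\end{equation}
For $1\le r\le p$, let $N_{\rm DS}(p,r)$ be the largest number of iterations on
an instance of~\eqref{eq:DS}. Theorem~\ref{thm:DS} states that
\begin{equation}\label{eq:mainDS}
  3^{-r}\Bigl(\frac pr\Bigr)^{r-1}\;\le\;N_{\rm DS}(p,r)\;\le\;
  23^r\Bigl(\frac pr\Bigr)^{r-1}.
\end{equation}
For every fixed $r$, these estimates give the exact order of growth. Finally,
Theorem~\ref{thm:upper} bounds the number of iterations by $(25/6)^{(m+n)/2}$
for all matrices. In the square case, this lowers $9^n$ to $4.17^n$.

Related work and notation occupy the rest of this section.
Section~\ref{sec:upper} identifies the iterations with the affine pieces of the
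value function and derives the upper bounds. Section~\ref{sec:lower} constructs
the instances that prove~\eqref{eq:main}, and Section~\ref{sec:DS} treats the
Dantzig selector. Section~\ref{sec:conclusion} discusses other algorithms and
the gaps that remain.

\subsection{Related Work}

Two lines of research bear on our question. One concerns general linear
programs, the other the solution paths of sparse estimators.

\subsubsection{Parametric Linear Programming}

Parametric linear programs can have exponentially many break points
\cite{Murty,Goldfarb}. Amenta and Ziegler~\cite{AZ} used deformed products of
polygons to show that, for fixed $d$, a planar shadow of a $d$-polytope with $M$
facets can have $\Theta(M^{\floor{d/2}})$ vertices; see also
Shewchuk~\cite{Shewchuk}. This is the order allowed by McMullen's upper bound
theorem~\cite{McMullen}. The idea of jumping between break points of the value
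function by solving auxiliary linear programs appears in~\cite{AM}.

Our two basic tools belong to this tradition. Lemma~\ref{lem:section} is a
version of the upper bound theorem for centrally symmetric polytopes
(cf.~\cite{Stanley}), proved by the edge-orientation argument of
\cite{McMullen,Seidel}. The system in Section~\ref{sec:fold} is a variant of the
deformed products in~\cite{AZ}. It uses the folding idea of Ben-Tal and
Nemirovski~\cite{BTN} and the sawtooth representation of the
parabola~\cite{Yarotsky}. What we add is a way to run two such systems against
each other without adding their dimensions, an embedding of the result into a
Gram matrix, and upper bounds showing that the exponents obtained are exact.

\subsubsection{Dantzig Selector and $\ell_1$-Regularized Least-Squares Paths}

Mairal and Yu~\cite{MY} showed that the path of $\ell_1$-regularized least
squares with $p$ variables has at most $(3^p+1)/2$ segments and that this number
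is attained. An earlier exponential bound for support vector machines is due to
G\"artner, Jaggi and Maria~\cite{GJM}. Exponential behavior is also known for
the homotopy methods considered here; see the survey~\cite{TBLS}. As we recall
it, the later work on \Houdini{} (the journal version of~\cite{BLT} and the
thesis~\cite{Brauer}) contains the upper bound $(3^{m+n}+1)/2$ and transfers the
example of~\cite{MY} to obtain about $3^n/2$ iterations for $m=n$. We were not
able to check the exact form of these two statements, and we use neither.

Sepehri and Harris~\cite{SH} applied the upper bound theorem to
$\ell_1$-regularized least squares. For a design in general position with a
fixed number $r$ of rows, their count leaves only $O(p^{\floor{r/2}})$ signed
supports, and hence only that many path segments. The homotopy methods for the
Dantzig selector~\cite{AR,JRL} follow the same path under suitable conditions on
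the design. By~\eqref{eq:mainDS}, the worst cases nevertheless have different
orders for every $r\ge3$. We are not aware of earlier bounds for~\eqref{eq:P}
or~\eqref{eq:DS} that are tight in terms of the rank.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. As in~\cite{BLT}, $A^I$ and $A_J$ consist of the
rows in $I$ and the columns in $J$, respectively, and $\Sign(x)$ is the
subdifferential of $\norm{\cdot}_1$ at $x$. The unit vectors are
$e_1,e_2,\dots$, and $\One$ is the all-ones vector.

A \emph{piece} of a convex piecewise affine function of one variable is a
maximal interval of positive length on which the function is affine. A
\emph{kink} is a common endpoint of two pieces.

For a subspace $S\subseteq\R^M$, let $\Pi(S):=S\cap[-1,1]^M$, and let $\nu(S)$
be the number of pairs $\pm u$ of vertices of this polytope. A coordinate $j$ is
\emph{active} at $u\in\Pi(S)$ if $\abs{u_j}=1$. We shall need the subspaces
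\[
  S_J:=\range\,[\,A_J\;\;b\,]\subseteq\R^m
  \qquad\text{and}\qquad
  T_I:=\range\,(A^I)^\top\subseteq\R^n .
\]

\section{Upper Bounds on the Number of Iterations}\label{sec:upper}

Throughout, \eqref{eq:P} is feasible and $\delta<\norm{b}_\infty$. We first
describe the number of iterations in a way that does not refer to the
algorithm. We then count it once on the primal side and once on the dual side.

\subsection{Optimality Conditions and the Value Function}

Let $\delta_{\min}:=\min_x\norm{Ax-b}_\infty$. For $\hat\delta\ge\delta_{\min}$,
linear programming duality gives the optimal value of (P$_{\hat\delta}$) as
\begin{equation}\label{eq:dual}
  v(\hat\delta)=\max\bigl\{-b^\top y-\hat\delta\norm{y}_1:\
  \norm{A^\top y}_\infty\le1\bigr\}.
\end{equation}
The function $v$ is convex and piecewise affine, and it vanishes exactly on
$[\norm{b}_\infty,\infty)$. Its pieces in $[\delta_{\min},\norm{b}_\infty]$ are
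thus the pieces with negative slope. Vectors $x$ and $y$ solve
(P$_{\hat\delta}$) and~\eqref{eq:dual}, respectively, if and only if
\begin{equation}\label{eq:oc}
  -A^\top y\in\Sign(x)\qquad\text{and}\qquad Ax-b\in\hat\delta\,\Sign(y).
\end{equation}
In this case $(x,y)$ is called an \emph{optimal pair} for $\hat\delta$.

\Houdini{} starts from $\delta^0=\norm{b}_\infty$ and $x^0=0$. While
$\delta^k>\delta$, it performs the following two steps, which are the linear
programs (14) and (13) in the arXiv version of~\cite{BLT}.
\begin{description}
\item[Dual update.] Choose $y^{k+1}$ to maximize $\sign(Ax^k-b)^\top y$ among
  all $y$ for which $(x^k,y)$ is an optimal pair for $\delta^k$.
\item[Primal update.] Choose $(x^{k+1},\delta^{k+1})$ to minimize $\hat\delta$
  among all $(x,\hat\delta)$ for which $\hat\delta\ge\delta$ and $(x,y^{k+1})$
  is an optimal pair for $\hat\delta$.
\end{description}

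\begin{lemma}\label{lem:pieces}
However ties are broken in the updates, the number of iterations equals the
number of pieces of $v$ on $[\delta,\norm{b}_\infty]$.
\end{lemma}

\begin{proof}
Suppose that $x^k$ solves (P$_{\delta^k}$) with $\delta^k>\delta$, and let
$[\delta^-,\delta^k]$ be the last piece of $v$ on $[\delta,\delta^k]$. Every
feasible $y$ in~\eqref{eq:dual} defines an affine minorant of $v$ with slope
$-\norm{y}_1$. This minorant touches $v$ exactly where $y$ is optimal.

The dual update ranges over all dual solutions at $\delta^k$. Since
$\delta^k>0$, its objective equals $\norm{y}_1$ by~\eqref{eq:oc}. A minorant
touching at $\delta^k$ has slope at least that of $v$ on $[\delta^-,\delta^k]$,
and a dual solution for an interior point of this interval attains that slope.
Hence the update is solvable. The minorant of any solution $y^{k+1}$ agrees with
$v$ on $[\delta^-,\delta^k]$ and lies strictly below $v$ on $[\delta,\delta^-)$.
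The primal update therefore returns $\delta^{k+1}=\delta^-$ and a solution of
(P$_{\delta^-}$).
\end{proof}

Pieces cannot disappear under small perturbations, in the following sense.

\begin{lemma}\label{lem:slopes}
Let convex functions $g_i$ converge pointwise to $g$ on an open interval. If $g$
is differentiable at $\theta$, then the right derivatives of the $g_i$ at
$\theta$ converge to $g'(\theta)$. In particular, if all these functions are
piecewise affine, then $g_i$ has at least as many pieces as $g$ for large $i$.
\end{lemma}

\begin{proof}
The right derivative lies between $(g_i(\theta)-g_i(\theta-\eta))/\eta$ and
$(g_i(\theta+\eta)-g_i(\theta))/\eta$. Let $i\to\infty$ and then
$\eta\downarrow0$. For the second claim, take one interior point from each piece
of $g$.
\end{proof}

\subsection{Sections of the Cube}

Call a subspace $S\subseteq\R^M$ \emph{simple} if, at every point of $\Pi(S)$,
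the active coordinates are linearly independent as functionals on $S$. Then
$\Pi(S)$ is a simple polytope, and every vertex has exactly $\dim S$ active
coordinates.

\begin{lemma}\label{lem:section}
Let $S\subseteq\R^M$ be simple with $\dim S=k\ge1$, and let $1\le r\le M$. Then
\begin{equation}\label{eq:nu}
  \nu(S)\le\tfrac12\bigl(\tfrac32\bigr)^k\bigl(\tfrac53\bigr)^M
  \qquad\text{and}\qquad
  \nu(S)\le\bigl(\tfrac53\bigr)^r\Bigl(\frac{4M}{r}\Bigr)^{\floor{k/2}} .
\end{equation}
\end{lemma}

\begin{proof}
Fix a linear function that is not constant on any edge of $\Pi(S)$. Each of the
$k$ edges at a vertex $u$ releases one active coordinate. Let $D(u)$ be the set
of active coordinates whose edge leads downward, and let $i(u):=\abs{D(u)}$. By
symmetry, $i(-u)=k-i(u)$.

Let $F\supseteq D(u)$ be a set of coordinates active at $u$. All edges at $u$ of
the face $\{u'\in\Pi(S):u'_F=u_F\}$ lead upward, so $u$ is its unique lowest
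point. Thus the vector in $\{0,\pm1\}^M$ that equals $u$ on $F$ and vanishes
elsewhere determines $(u,F)$. Giving it the weight $\lambda^{\abs F}$ with
$\lambda>0$, we obtain
$\sum_u\lambda^{i(u)}(1+\lambda)^{k-i(u)}\le(1+2\lambda)^M$. With
$\lambda=t/(1-t)$ and $0<t<1$, this reads
\[
  \sum_{\text{pairs }\pm u}\bigl(t^{i(u)}+t^{k-i(u)}\bigr)
  \le(1-t)^k\Bigl(\frac{1+t}{1-t}\Bigr)^M .
\]
Each summand is at least $2t^{k/2}$, and $t=1/4$ gives the first bound. Each
summand is also at least $t^{\floor{k/2}}$. By convexity,
$\log\frac{1+t}{1-t}\le4t\log\frac53$ on $[0,\frac14]$, so $t=r/(4M)$ gives the
second bound.
\end{proof}

Degenerate instances need no separate treatment.

\begin{lemma}\label{lem:generic}
For every $(A,b)$ there are positive diagonal matrices $D_1,D_2$ such that, for
the data $(D_1AD_2,D_1b)$, all subspaces $S_J$ and $T_I$ are simple and the
value function has at least as many pieces of negative slope as $v$.
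\end{lemma}

\begin{proof}
Let $S$ be a subspace and $D$ a positive diagonal matrix. If $DS$ is not simple,
then some minimal linear dependence $\sum_j\lambda_ju_j=0$ among the coordinates
of $S$ satisfies $\sum_j\pm\lambda_j/D_{jj}=0$ for some choice of signs. Up to
scaling, these are finitely many nontrivial equations for $D$. The new subspaces
are $D_1S_J$ and $D_2T_I$. For every $\eta>0$ we can therefore make all of them
simple using diagonal entries in $[1,1+\eta]$. The new value function then lies
between $v(\hat\delta)/(1+\eta)$ and $v(\hat\delta/(1+\eta))$. It converges to
$v$ on $(\delta_{\min},\infty)$ as $\eta\to0$, and Lemma~\ref{lem:slopes}
applies.
\end{proof}

\subsection{Primal Break Points}

\begin{lemma}\label{lem:primal}
Let $\hat\delta>\delta_{\min}$ be a kink of $v$. Let $x$ be an extreme point of
the solution set of \textup{(P$_{\hat\delta}$)}, and let $J$ be its support. Then
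$\dim S_J=\abs J+1$, and $\rho:=(Ax-b)/\hat\delta$ is a vertex of $\Pi(S_J)$.
Moreover, $\range A_J$ and the pair $\pm\rho$ determine $\hat\delta$.
\end{lemma}

\begin{proof}
Let $I$ be the set of coordinates active at $\rho$. Suppose that
$A^Id=\tau\rho_I$ for a scalar $\tau$ and a vector $d$ supported on $J$. For
small $\eps>0$, the points $x\pm\eps d$ are feasible for the parameters
$\hat\delta\pm\eps\tau$, and their norms average to $\norm{x}_1$. Hence
$v(\hat\delta+\eps\tau)+v(\hat\delta-\eps\tau)\le2v(\hat\delta)$, which at a
kink forces $\tau=0$. Both $x\pm\eps d$ are then optimal, so $d=0$.

Thus the rows $I$ of $[\,A_J\;\rho\,]$ form a matrix of full column rank. Since
the range of $[\,A_J\;\rho\,]$ is $S_J$, the first two claims follow. Finally,
$b\notin\range A_J$, and $\rho\equiv-b/\hat\delta$ modulo $\range A_J$ with
$\hat\delta>0$.
\end{proof}

\subsection{Dual Solutions}

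In the interior of a piece, all solutions of~\eqref{eq:dual} satisfy
$\norm{y}_1=-v'(\hat\delta)$. They therefore form a compact convex set.

\begin{lemma}\label{lem:dual}
Let $\hat\delta$ be interior to a piece of negative slope. Let $y$ be an extreme
point of the solution set of~\eqref{eq:dual}, and let $I$ be its support. Then
$\dim T_I=\abs I\ge1$, and $u:=A^\top y$ is a vertex of $\Pi(T_I)$. The set $I$
and the pair $\pm u$ determine the piece. If $b\in\range A$, then $\pm u$ alone
determines it.
\end{lemma}

\begin{proof}
Let $J$ be the set of coordinates active at $u$, and let $e$ be supported on $I$
with $A_J^\top e=0$. For small $\eps$, the vectors $y\pm\eps e$ are feasible and
their objective values average to the optimum. Hence $e=0$, and $(A^I_J)^\top$
has full column rank. This proves the first two claims. It also shows that $I$
and $\pm u$ determine $\pm y$, and thus the slope $-\norm{y}_1$.

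If $b=Ax_0$, the affine function describing the piece has the intercept
$-b^\top y=-x_0^\top u$. This number equals
$v(\hat\delta)+\hat\delta\norm{y}_1>0$, so it is determined by $\pm u$. Of two
distinct affine minorants with equal intercepts, one is strictly smaller on
$(0,\infty)$ and cannot touch $v$ there. So the intercept determines the piece.
\end{proof}

\subsection{The Iteration Bounds}

\begin{theorem}\label{thm:upper}
Let $K$ be the number of iterations of \Houdini{} on~\eqref{eq:P}, and let
$\rank A\le r\le\min\{m,n\}$. Then the following bounds hold.
\begin{enumerate}
\item[\textup{(a)}]
  $K\le(5/2)^{\min\{m,n\}}(5/3)^{\max\{m,n\}}\le(25/6)^{(m+n)/2}$.
\item[\textup{(b)}] $K\le23^r\Phi$, with $\Phi$ as in~\eqref{eq:main}.
\item[\textup{(c)}] If $b\in\range A$, then
  \[
    K\le\Bigl(\frac{50}{9}\Bigr)^r\Bigl(\frac{4m}r\Bigr)^{\floor{r/2}}
        \Bigl(\frac{4n}r\Bigr)^{\floor{(r-1)/2}}
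       +\Bigl(\frac53\Bigr)^r\Bigl(\frac{4n}r\Bigr)^{\floor{r/2}} .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
The scaling in Lemma~\ref{lem:generic} preserves the rank and the property
$b\in\range A$. By Lemma~\ref{lem:pieces}, we may thus assume that all $S_J$ and
$T_I$ are simple and that $K$ is the number of pieces of negative slope. Taking
right endpoints, $K$ is also the number of kinks in
$(\delta_{\min},\norm{b}_\infty]$.

(a) Lemmas~\ref{lem:dual} and~\ref{lem:primal}, each combined with the first
bound in~\eqref{eq:nu}, give
\[
  K\le\sum_k\binom mk\tfrac12\bigl(\tfrac32\bigr)^k\bigl(\tfrac53\bigr)^n
   =\tfrac12\bigl(\tfrac52\bigr)^m\bigl(\tfrac53\bigr)^n,
  \qquad
  K\le\sum_k\binom nk\tfrac12\bigl(\tfrac32\bigr)^{k+1}\bigl(\tfrac53\bigr)^m
   =\tfrac34\bigl(\tfrac52\bigr)^n\bigl(\tfrac53\bigr)^m .
\]

(b) Assign to each kink a set $J$ as in Lemma~\ref{lem:primal}.
By~\eqref{eq:oc}, all coordinates in $J$ are active at some point
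$A^\top y\in\Pi(T_{[m]})$, and hence at some vertex of this polytope. A vertex
has at most $r$ active coordinates. So the number of sets $J$ that occur is at
most
\[
  2^r\nu(T_{[m]})\le(10/3)^r(4n/r)^{\floor{r/2}} .
\]
If $\abs J\le r-1$, then $\dim S_J\le r$, and $J$ accounts for at most
$(5/3)^r(4m/r)^{\floor{r/2}}$ kinks. These sets contribute at most
$(200/9)^r(mn/r^2)^{\floor{r/2}}$ in total.

If $\abs J=r$, then $\range A_J=\range A$ and $S_J=S_{[n]}$ has dimension $r+1$.
All these sets together therefore account for at most
$\nu(S_{[n]})\le(5/3)^r(4m/r)^{\ceil{r/2}}$ kinks. Adding the two contributions
proves (b).

(c) Assign to each piece a set $I$ as in Lemma~\ref{lem:dual}.
By~\eqref{eq:oc}, all coordinates in $I$ are active at a point
$(Ax-b)/\hat\delta\in\Pi(S_{[n]})$. Now $\dim S_{[n]}\le r$, so as before at
most $(10/3)^r(4m/r)^{\floor{r/2}}$ sets $I$ occur. A set with $\abs I\le r-1$
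accounts for at most $(5/3)^r(4n/r)^{\floor{(r-1)/2}}$ pieces. If $\abs I=r$,
then $T_I=T_{[m]}$. By the last claim of Lemma~\ref{lem:dual}, all such sets
together account for at most $\nu(T_{[m]})\le(5/3)^r(4n/r)^{\floor{r/2}}$
pieces.
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}

The proof of Theorem~\ref{thm:upper}(b) multiplies a count for the rows by a
count for the columns. We now show that this product is attained. The rows will
force a point in $\R^r$ to travel many times back and forth near a fixed
segment. The columns will define an objective that is almost linear but has many
small kinks along that segment. The objective then does not affect the motion,
and every passage contributes all of these kinks to $v$.

The following standard fact keeps the two effects apart.

\begin{lemma}\label{lem:perturb}
Let a linear function $\ell$ attain its minimum over a polyhedron $C$ on the
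face $Z$. Let $g$ be Lipschitz continuous, and let $z^*$ minimize $g$ over $Z$.
Then $z^*$ minimizes $\ell+\eps g$ over $C$ for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
Hoffman's error bound~\cite{Hoffman} provides $\alpha>0$ with
$\ell(z)-\ell(z^*)\ge\alpha\dist(z,Z)$ for all $z\in C$. Also,
$g(z)-g(z^*)\ge-\operatorname{Lip}(g)\dist(z,Z)$. It suffices that
$\eps\operatorname{Lip}(g)\le\alpha$.
\end{proof}

\subsection{A Folding System}\label{sec:fold}

Fix integers $h\ge0$ and $q\ge1$. Put $Q_l:=q^{h-l}$ and $Q:=Q_0=q^h$, and
define the folding maps
\[
  f_l(\tau):=\dist(\tau,2Q_l\Z),\qquad l=0,\dots,h .
\]
They are $1$-Lipschitz and satisfy $f_l\circ f_{l-1}=f_l$. On $[0,Q]$, the map
$f_0$ is the identity, and $f_h$ is a sawtooth that sends each interval
$[k,k+1]$, $k\in\Z$, affinely onto $[0,1]$.

We identify $z=(s_0,w_0,\dots,s_{h-1},w_{h-1},s_h)\in\R^{2h+1}$ with the monic
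quadratic polynomials
\[
  \pi_l(\tau)=\tau^2-2s_l\tau+w_l,\qquad l=0,\dots,h,
  \qquad\text{where } w_h:=s_h .
\]
Note that $\pi_h(0)+\pi_h(1)=1$. The \emph{folding system} consists of the
$h(q+1)$ affine inequalities
\begin{equation}\label{eq:fold}
  \pi_{l-1}(iQ_l)-\pi_l\bigl(f_l(iQ_l)\bigr)\ge0,
  \qquad l=1,\dots,h,\quad i=0,\dots,q .
\end{equation}
Let $z^\uparrow$ be the vector with $s_l=0$ and $w_l=h-l$ for all $l$. Adding
$z^\uparrow$ to $z$ increases every left-hand side in~\eqref{eq:fold} by $1$.

Between consecutive multiples of $Q_l$, the map $f_l$ has slope $\pm1$. So
$\pi_{l-1}(\tau)-\pi_l(f_l(\tau))$ is affine there, and~\eqref{eq:fold} makes it
nonnegative on all of $[0,Q_{l-1}]$. Every solution therefore satisfies
\begin{equation}\label{eq:chain}
  \pi_0(\tau)\ge\pi_1(f_1(\tau))\ge\dots\ge\pi_h(f_h(\tau)),
  \qquad 0\le\tau\le Q .
\end{equation}
For $\theta\in[0,Q]$, let $z(\theta)$ be the point given by
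\begin{equation}\label{eq:path}
  \pi_l(\tau)=(\tau-f_l(\theta))^2+f_h(\theta)\bigl(1-f_h(\theta)\bigr),
  \qquad l=0,\dots,h .
\end{equation}
This is consistent with $w_h=s_h$. The terms in $\theta^2$ cancel, so
$z(\theta)$ is affine on every interval $[k,k+1]$. There its coordinates satisfy
\[
  s_0=\theta,\qquad s_h=f_h(\theta),\qquad
  w_0=\varphi(\theta):=(2k+1)\theta-k(k+1).
\]
Thus $\varphi$ interpolates $\theta^2$ at the integers and has $Q$ pieces.

\begin{lemma}\label{lem:fold}
Let $\theta,\tau\in[0,Q]$.
\begin{enumerate}
\item[\textup{(a)}] The point $z(\theta)$ is the unique minimizer of $w_0$
  subject to~\eqref{eq:fold} and $s_0=\theta$.
\item[\textup{(b)}] If $h\ge1$, the minimum of $\pi_0(\tau)$ subject
  to~\eqref{eq:fold} and $s_h=\frac12$ is $\dist(\tau,\Z+\frac12)^2+\frac14$.
\item[\textup{(c)}] If $h\ge1$, the minimum of $w_0$ subject to~\eqref{eq:fold},
  $s_h=\frac12$ and $s_0=\theta$ is
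  \[
    \psi(\theta):=\max_{k=0,\dots,Q}(2k\theta-k^2)+\tfrac12 .
  \]
  It is attained at points $z'(\theta)$ that form a bounded set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Feasibility of $z(\theta)$ amounts to
$\abs{iQ_l-f_{l-1}(\theta)}\ge\abs{f_l(iQ_l)-f_l(\theta)}$, which holds since
$f_l$ is $1$-Lipschitz. Let $\theta\in[k,k+1]$ with $0\le k<Q$.
By~\eqref{eq:chain}, every feasible point satisfies
\[
  \pi_0(k)+\pi_0(k+1)\ge\pi_h(0)+\pi_h(1)=1 .
\]
For fixed $s_0$, the left-hand side is $2w_0$ plus a constant. For $z(\theta)$,
the chain~\eqref{eq:chain} holds with equality at $\tau=k$ and $\tau=k+1$, so
$z(\theta)$ is a minimizer. Any other minimizer has the same $\pi_0$ and the
same equalities. These prescribe each monic quadratic $\pi_l$ at the two
distinct points $f_l(k)$ and $f_l(k+1)$, and hence determine it.

(b) Here $\pi_h(\tau)=(\tau-\frac12)^2+\frac14$, so~\eqref{eq:chain} gives the
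lower bound. It is attained by $z(\theta)$, where $\theta$ is a point of
$(\Z+\frac12)\cap[0,Q]$ nearest to $\tau$.

(c) By~\eqref{eq:chain}, $\pi_0(k)\ge\frac12$ for $k=0,\dots,Q$, which means
$w_0\ge\psi(\theta)$. Define $z'(\theta)$ by $s_h=\frac12$ and
\[
  \pi_l(\tau)=(\tau-f_l(\theta))^2+\tfrac12-\dist(\theta,\Z)^2,\qquad l<h .
\]
The inequalities~\eqref{eq:fold} with $l<h$ hold as in (a). Those with $l=h$
hold because $\abs{i-f_{h-1}(\theta)}\ge\dist(\theta,\Z)$ for integers $i$.
Finally, $w_0=\theta^2+\frac12-\dist(\theta,\Z)^2=\psi(\theta)$.
\end{proof}

For reasons of parity, we sometimes need one more dimension. To \emph{pad} the
system means to append a coordinate $t$ and the inequality $t\ge0$, with $t=0$
in $z(\theta)$ and $t=1$ in $z^\uparrow$. We define
\[
  \ell_\tau(z):=w_0-2\tau s_0+t,
\]
where $t$ is omitted if there is no padding. The number
$\kappa:=\ell_\tau(z^\uparrow)$ does not depend on $\tau$. It equals $h+1$ with
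padding and $h$ without.

\subsection{Construction of the Columns}

Dualizing the folding system gives the almost linear objective.

\begin{lemma}\label{lem:columns}
Let $r\ge2$, $q\ge1$, $h=\floor{r/2}$ and $n=h(q+1)+r-2h$. There are a cone
$\Gamma\subseteq\R^r$, a finite set $\mathcal U\subseteq\R^r$, and matrices
$V_\eps\in\R^{r\times n}$ of rank $r$, depending continuously on small
$\eps\ge0$, such that the following holds with
$H(\zeta):=\max_{\chi\in\mathcal U}\chi^\top\zeta$.
\begin{enumerate}
\item[\textup{(a)}] The segment $\{e_1+\sigma e_2:0\le\sigma\le1\}$ lies in the
  interior of $\Gamma$, and $H$ has $q^h$ pieces on it.
\item[\textup{(b)}] The first row of $V_0$ is $\One^\top$, and
  $\norm{V_\eps^\top(e_1+\eps\chi)}_\infty\le1$ for all $\chi\in\mathcal U$.
\item[\textup{(c)}] For all $\zeta\in\R^r$,
  \[
    \min\{\norm{x}_1:V_\eps x=\zeta\}\ge\zeta_1+\eps H(\zeta),
  \]
  with equality if $\zeta\in\Gamma$.
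\end{enumerate}
\end{lemma}

\begin{proof}
Take the folding system, padded if $r$ is odd, and fix $s_h=\frac12$. This
leaves $n$ inequalities in $r$ variables, which we write as
$V^\top z+\beta\ge0$. Note that $V^\top z^\uparrow=\One$. Let $\Gamma$ be the
cone generated by the columns of $V$, and let $\zeta(\tau)$ be the vector with
$\zeta(\tau)^\top z=\ell_\tau(z)$.

Suppose that $V^\top z\ge0$. Then $t\ge0$, and the affine functions
$\tilde\pi_l(\tau)=w_l-2s_l\tau$, $l<h$, together with $\tilde\pi_h=0$,
satisfy~\eqref{eq:fold} and hence~\eqref{eq:chain}. So
$\zeta(\tau)^\top z=\tilde\pi_0(\tau)+t\ge0$ on $[0,Q]$. If equality holds for
some $\tau\in(0,Q)$, then $t=0$ and $\tilde\pi_0=0$, and~\eqref{eq:chain} forces
all $\tilde\pi_l$ to vanish. Thus $\zeta(\tau)^\top z>0$ for $0<\tau<Q$ and all
nonzero $z$ with $V^\top z\ge0$. It follows that $\rank V=r$ and that these
$\zeta(\tau)$ are interior to $\Gamma$.

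Let $\mathcal U$ be the vertex set of the nonempty pointed polyhedron
$\{\chi:V^\top\chi\le\beta\}$. For $\zeta\in\Gamma$, duality gives
\begin{equation}\label{eq:H}
  H(\zeta)=\min\{\beta^\top x:Vx=\zeta,\ x\ge0\}
          =-\min\{\zeta^\top z:V^\top z+\beta\ge0\}.
\end{equation}
By Lemma~\ref{lem:fold}(b),
$H(\zeta(\tau))=\tau^2-\dist(\tau,\Z+\frac12)^2-\frac14$. This function has $Q$
pieces on $[\frac14,Q-\frac14]$.

Now pass to a basis that begins with $\zeta(\frac14)/\kappa$ and
$(\zeta(Q-\frac14)-\zeta(\frac14))/\kappa$, and in which all vectors but the
first are orthogonal to $z^\uparrow$. Transform $V$ and $\Gamma$ accordingly,
and $\mathcal U$ by the dual transformation. The first coordinate of a vector is
now its former inner product with $z^\uparrow$. So the first row of $V$ is
$\One^\top$, and (a) holds.

Put $V_\eps:=V\Diag(\One+\eps\beta)^{-1}$. The entries of
$V_\eps^\top(e_1+\eps\chi)$ are $(1+\eps V_j^\top\chi)/(1+\eps\beta_j)$, and
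they lie in $(0,1]$ for small $\eps$. This proves (b), and the inequality in (c)
follows by H\"older's inequality. If $\zeta\in\Gamma$ and $x$ attains the first
minimum in~\eqref{eq:H}, then $\Diag(\One+\eps\beta)x$ attains equality in (c).
\end{proof}

\subsection{Construction of the Rows}

\begin{lemma}\label{lem:product}
For all integers $h,q,q'\ge1$, there is an instance of~\eqref{eq:P} with
$h(q+1)$ rows, $h(q'+1)$ columns and rank at most $2h$ that requires at least
$(qq')^h$ iterations.
\end{lemma}

\begin{proof}
Take $V_\eps$, $\Gamma$ and $H$ from Lemma~\ref{lem:columns} with the parameters
$2h$ and $q'$. For the rows, take the unpadded folding system with the
parameters $h$ and $q$. We regard $\theta=s_0$ as a parameter and collect the
other coordinates of $z$, $z(\theta)$ and $z^\uparrow$ in vectors $\xi$,
$\xi(\theta)$ and $\xi^\uparrow$ of $\R^{2h}$. The left-hand sides
of~\eqref{eq:fold} then have the form
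\[
  \Delta_i(\theta,\xi)=B_i^\top\xi+\gamma_i-\alpha_i\theta,
  \qquad 0\le\alpha_i\le2Q,\quad B_i^\top\xi^\uparrow=1 .
\]
Fix $\delta>0$ such that $\Delta_i(\theta,\xi(\theta))\le\delta$ for all $i$ and
all $\theta\in[0,Q]$.

We first turn~\eqref{eq:fold} into an $\ell_\infty$-constraint. Put
$\Lambda:=2Q+1$. For a large number $R$, substitute
$\hat\xi:=\xi+(R-\Lambda\theta)\xi^\uparrow$ and define the affine map $\rho$ by
\[
  \rho_i(\hat\xi):=\delta+\frac{R-\gamma_i-B_i^\top\hat\xi}{\Lambda-\alpha_i},
  \qquad\text{so that}\qquad
  \delta+\theta-\rho_i(\hat\xi)=\frac{\Delta_i(\theta,\xi)}{\Lambda-\alpha_i}.
\]
Hence $\norm{\rho(\hat\xi)}_\infty\le\delta+\theta$ implies~\eqref{eq:fold}.
Conversely, the point $\hat\xi(\theta)$ corresponding to $\xi(\theta)$ satisfies
$0\le\rho_i(\hat\xi(\theta))\le\delta+\theta$ for all $i$, by the choice of
$\delta$.

Next, we move this path close to the segment of Lemma~\ref{lem:columns}. Let $L$
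be the invertible linear map that sends $\hat\xi$ to the vector with first entry
$w_0(\hat\xi)/(hR)$, second entry $s_h(\hat\xi)$, and the remaining coordinates
of $\hat\xi$ divided by $R^2$ as its other entries. Then
\[
  L\hat\xi(\theta)\to e_1+f_h(\theta)e_2\qquad(R\to\infty),
\]
uniformly on $[0,Q]$. On each interval $(k,k+1)$, the function
$G(\theta):=H(L\hat\xi(\theta))$ is convex and piecewise affine. By
Lemmas~\ref{lem:columns}(a) and~\ref{lem:slopes}, we can fix $R$ so that all
$L\hat\xi(\theta)$ lie in $\Gamma$ and $G$ has at least $(q')^h$ pieces on each
of these $Q$ intervals.

Define $A$ and $b$ by $Ax-b=\rho(L^{-1}V_\eps x)$, so that $\rank A\le2h$. Fix
$\theta\in[0,Q]$. By Lemma~\ref{lem:columns}(c),
\[
  v(\delta+\theta)\ge
  \min\bigl\{(L\hat\xi)_1+\eps H(L\hat\xi):\
  \Delta_i(\theta,\xi)\ge0\text{ for all }i\bigr\}.
\]
Up to a positive factor and an additive constant, $(L\hat\xi)_1$ equals
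$w_0(\xi)$. By Lemmas~\ref{lem:fold}(a) and~\ref{lem:perturb}, the minimum is
attained at $\hat\xi(\theta)$ once $\eps$ is small enough. This point satisfies
the $\ell_\infty$-constraint and is mapped into $\Gamma$, so equality holds.
Thus, for each $\theta$ and all sufficiently small $\eps$,
\begin{equation}\label{eq:expansion}
  v(\delta+\theta)=g(\theta)+\eps G(\theta),\qquad
  g(\theta):=1+\frac{\varphi(\theta)-h\Lambda\theta}{hR}.
\end{equation}
Moreover, (P$_\delta$) is feasible because $V_\eps$ is surjective.

Choose one interior point $\theta$ from each piece of $G$ in each interval
$(k,k+1)$. On such an interval, $g$ is affine. So Lemma~\ref{lem:slopes} applies
to the convex functions $(v(\delta+\cdot)-g)/\eps$, and the right derivative of
$v$ at $\delta+\theta$ is $g'(\theta)+\eps G'(\theta)+o(\eps)$. The values of
$g'$ on the $Q$ intervals are negative and distinct. Within one interval, the
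chosen values of $G'$ are distinct. For small $\eps$, we obtain at least
$Q(q')^h$ different negative slopes, and Lemma~\ref{lem:pieces} completes the
proof.
\end{proof}

In odd rank, the rows alone can produce a path with a larger exponent.

\begin{lemma}\label{lem:odd}
For all integers $h,q\ge1$, there is an instance of~\eqref{eq:P} with $h(q+1)$
rows and $2h-1$ columns that requires at least $q^h+1$ iterations.
\end{lemma}

\begin{proof}
Define $\delta$ and $\rho$ as in the previous proof, but fix $s_h=\frac12$, so
that $\xi\in\R^{2h-1}$, and use the points $z'(\theta)$ of
Lemma~\ref{lem:fold}(c) instead of $z(\theta)$. Omit the entry $s_h$ from $L$.
Then $L\hat\xi(\theta)\to e_1$ uniformly as $R\to\infty$.

Let $V$ be an invertible matrix of order $2h-1$ with first row $\One^\top$ whose
columns generate a cone with $e_1$ in its interior. Then
$\norm{V^{-1}\zeta}_1\ge\zeta_1$, with equality on this cone. For large $R$ and
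$Ax-b:=\rho(L^{-1}Vx)$, Lemma~\ref{lem:fold}(c) therefore gives
\[
  v(\delta+\theta)=1+\frac{\psi(\theta)-h\Lambda\theta}{hR},
  \qquad 0\le\theta\le Q .
\]
This function has $Q+1$ pieces, all with negative slope.
\end{proof}

\subsection{The Worst-Case Number of Iterations}

Appending zero columns to $A$, or zero rows to $[\,A\;b\,]$, does not change
$v$. The instances above can thus be enlarged to any required size.

\begin{theorem}\label{thm:main}
For all $1\le r\le\min\{m,n\}$,
\[
  \tfrac14\bigl(\tfrac23\bigr)^r\,\Phi\le N(m,n,r)\le23^r\,\Phi,
  \qquad
  \Phi=\Bigl(\frac{mn}{r^2}\Bigr)^{\floor{r/2}}
      +\Bigl(\frac mr\Bigr)^{\ceil{r/2}} .
\]
In addition, $N(m,n,r)\ge4^{\floor{r/3}}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). For the lower bound, it suffices
to show that $N:=N(m,n,r)$ is at least $\frac12(\frac23)^r$ times each summand
of $\Phi$. We use $N\ge1$ and the inequality $\floor{2\lambda}-1\ge2\lambda/3$,
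valid for $\lambda\ge1$.

The first summand equals $1$ if $r=1$. For $r\ge2$, apply
Lemma~\ref{lem:product} with $h=\floor{r/2}$ and
\[
  q=\floor{m/h}-1\ge\frac{2m}{3r},\qquad q'=\floor{n/h}-1\ge\frac{2n}{3r}.
\]
This gives $N\ge(\frac23)^r(mn/r^2)^h$.

If $r$ is even or $m=r$, the second summand is at most the first. Otherwise,
apply Lemma~\ref{lem:odd} with $h=(r+1)/2$ and $q=\floor{m/h}-1\ge m/(3h)$. By
Bernoulli's inequality,
\[
  N\ge\bigl(\tfrac23\bigr)^h\Bigl(1-\frac1{2h}\Bigr)^h\Bigl(\frac mr\Bigr)^h
   \ge\tfrac12\bigl(\tfrac23\bigr)^r\Bigl(\frac mr\Bigr)^{\ceil{r/2}} .
\]
The last claim is trivial for $r\le2$. For $r\ge3$, it is
Lemma~\ref{lem:product} with $h=\floor{r/3}$ and $q=q'=2$.
\end{proof}

Without a restriction on the rank, the worst case is thus
$(n/m)^{\floor{m/2}}$ for $m\le n$ and $(m/n)^{\ceil{n/2}}$ for $n\le m$, up to
a factor $2^{O(\min\{m,n\})}$. For low rank, both dimensions enter. For example,
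Lemma~\ref{lem:product} yields $(m-1)(n-1)$ iterations already in rank two.

\section{Application to the Dantzig Selector}\label{sec:DS}

The instances of Section~\ref{sec:lower} are not of the form~\eqref{eq:DS}.
There, $b=X^\top c$ lies in the range of $A=X^\top X$, and the same vectors
describe both the rows and the columns. We deal with the first restriction by
carrying out the construction in the dual problem. For the second, we choose the
inner product so that each of two groups of vectors is inactive in the role
meant for the other.

For $X\in\R^{r\times p}$ of rank $r$, let
$\norm{u}_X:=\min\{\norm{y}_1:Xy=u\}$. Substituting $u=-Xy$ in~\eqref{eq:dual}
shows that the value function of~\eqref{eq:DS} is
\begin{equation}\label{eq:DSdual}
  v(\hat\delta)=\max\bigl\{c^\top u-\hat\delta\norm{u}_X:\
  \norm{X^\top u}_\infty\le1\bigr\},\qquad\hat\delta\ge0 .
\end{equation}

\begin{lemma}\label{lem:DS}
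Let $r,q\ge2$ and $p=(r-1)(q+1)+2$. There are $X\in\R^{r\times p}$ and
$c\in\R^r$ for which \textup{(DS$_0$)} requires at least
$q^{\floor{(r-1)/2}}\bigl(q^{\floor{r/2}}-1\bigr)$ iterations.
\end{lemma}

\begin{proof}
Take $V_\eps$, $\Gamma$, $\mathcal U$ and $H$ from Lemma~\ref{lem:columns} with
the parameters $r$ and $q$. Separately, take the folding system with
$h=\floor{(r-1)/2}$, padded if $r$ is even. It lives in $\R^r$, and $\kappa>0$.
Denote the left-hand sides of its inequalities by $\Delta_j(z)$, and let $C$ be
the set of its solutions with $0\le s_0\le Q$. We shall choose $R$, $\eta$ and
$\eps$ in this order.

\emph{Step 1: The constraints.}
Fix a point $\bar z$ with $s_0=Q/2$ and $s_h=\frac12$. (For $h=0$, these two
conditions coincide.) For large $R$, put
\[
  z^\circ:=\bar z+Rz^\uparrow,\qquad u(\theta):=z^\circ-z(\theta).
\]
Then $\Delta_j(z^\circ)=\Delta_j(\bar z)+R>0$. Define linear functionals by
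\[
  g_0(u):=\frac{2s_0(u)}{Q},\qquad
  g_j(u):=1-\frac{\Delta_j(z^\circ-u)}{\Delta_j(z^\circ)} .
\]
If $\abs{g_j(u)}\le1$ for all $j\ge0$, then $u\in z^\circ-C$. Conversely, for
large $R$, all points $u(\theta)$ with $0\le\theta\le Q$ satisfy these
inequalities, because the numbers $\Delta_j(z(\theta))$ are nonnegative and
bounded independently of $R$.

\emph{Step 2: The candidate solutions.}
Define the functionals $\hat c:=\ell_Q/(\kappa R)$ and
$\omega:=\ell_{Q+1}/(\kappa R)$. All slopes of $\varphi$ are less than $2Q$, so
both $\hat c(u(\theta))$ and $\omega(u(\theta))$ are strictly increasing in
$\theta$. Both tend to $1$ uniformly as $R\to\infty$.

The functionals $\ell_{Q+1}$ and $s_h$ are independent, since
$\ell_{Q+1}(z^\uparrow)>0=s_h(z^\uparrow)$. Complete them to a basis by a fixed
linear map $L':\R^r\to\R^{r-2}$, and let
\[
  Lu:=\bigl(\omega(u),\ \tfrac12\omega(u)-s_h(u),\ R^{-2}L'u\bigr).
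\]
This map is invertible, and $Lu(\theta)\to e_1+f_h(\theta)e_2$ uniformly. By
Lemmas~\ref{lem:columns}(a) and~\ref{lem:slopes}, we can fix $R$ so that
$\omega(u(\theta))>0$ and $Lu(\theta)\in\Gamma$ for all $\theta$, and so that
$H(Lu(\theta))$ has at least $q^{\floor{r/2}}-1$ kinks in each interval
$(k,k+1)$, $0\le k<Q$. Let $E$ be the finite set of the points $u(\theta)$ at
these kinks. Then $\abs E\ge Q\bigl(q^{\floor{r/2}}-1\bigr)$.

\emph{Step 3: The design.}
All points of $E$ have $\theta<Q$. So a multiple $\bar u$ of $u(Q)$ with a factor
slightly less than $1$ satisfies
\begin{equation}\label{eq:ubar}
  \abs{g_j(\bar u)}<1\quad\text{for all }j,\qquad
  0<\omega(u^*)<\omega(\bar u)\quad\text{for all }u^*\in E .
\end{equation}
Let $P$ be the projection along $\bar u$ onto $\ker\omega$. For $\eta>0$,
consider the inner product
\[
  \langle u,u'\rangle:=\frac{\omega(u)\,\omega(u')}{\omega(\bar u)}
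  +\eta\,(Pu)^\top Pu' .
\]
It satisfies $\langle\bar u,u\rangle=\omega(u)$. Let $\hat g_j$ and $c$ be the
vectors that represent $g_j$ and $\hat c$ in this inner product, and let
$a_i^\eps$ be the columns of $L^{-1}V_\eps$. The columns of $X$ are the vectors
$\hat g_j$ and $a_i^\eps$, written, like $c$, in an orthonormal basis. Then
$\rank X=r$, and the number of columns is
\[
  \bigl(h(q+1)+r-2h\bigr)+\bigl(\floor{r/2}(q+1)+r-2\floor{r/2}\bigr)=p .
\]

By Lemma~\ref{lem:columns}(b), $\omega(a_i^0)=1$. For $u^*\in E$, it follows
that $\langle a_i^0,u^*\rangle\to\omega(u^*)/\omega(\bar u)\in(0,1)$ as
$\eta\to0$. Fix $\eta$ so that all these products lie in $(0,1)$. The same then
holds for $\langle a_i^\eps,u^*\rangle$ if $\eps$ is small. Together with
Step~1, this shows that the feasible set of~\eqref{eq:DSdual} contains $E$ and
is contained in $z^\circ-C$.

For $\chi\in\mathcal U$, consider the functional
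$u\mapsto\omega(u)+\eps\chi^\top Lu$. By Lemma~\ref{lem:columns}(b), its modulus
at each $a_i^\eps$ is at most $1$. Its value at $\hat g_j$ is
$g_j(\bar u)+O(\eps)$, which lies in $(-1,1)$ for small $\eps$
by~\eqref{eq:ubar}. Hence
\begin{equation}\label{eq:gauge}
  \norm{u}_X\ge\omega(u)+\eps H(Lu)\qquad\text{for all }u .
\end{equation}
By Lemma~\ref{lem:columns}(c), equality holds for $u\in E$.

\emph{Step 4: Optimality.}
Let $u^*=u(\theta^*)\in E$ with $\theta^*\in(k,k+1)$, and put
$\lambda_k:=1+1/(Q-k-\frac12)$. A direct calculation gives
\[
  \lambda_k\hat c-\omega=\frac{\lambda_k-1}{\kappa R}\,\ell_{k+1/2}.
\]
By Lemma~\ref{lem:fold}(a), every $z\in C$ satisfies
$\ell_{k+1/2}(z)\ge\varphi(s_0)-(2k+1)s_0$, with equality only if $z=z(s_0)$.
The right-hand side is minimal exactly for $s_0\in[k,k+1]$. So
$\lambda_k\hat c-\omega$ attains its maximum over $z^\circ-C$ exactly on the
edge $Z:=\{u(\theta):k\le\theta\le k+1\}$.

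Along $Z$, the functional $\hat c$ is strictly increasing, and the convex
function $H\circ L$ has a kink at $u^*$. Hence there are $\mu_1<\mu_2$ such that
$u^*$ maximizes $\mu\hat c-H\circ L$ over $Z$ for both $\mu=\mu_1$ and
$\mu=\mu_2$. By Lemma~\ref{lem:perturb}, for these two values and small $\eps$,
the point $u^*$ maximizes
\[
  (\lambda_k+\eps\mu)\,\hat c(u)-\omega(u)-\eps H(Lu)
\]
over $z^\circ-C$. By Step~3, $u^*$ then solves~\eqref{eq:DSdual} for the two
positive parameters $\hat\delta=1/(\lambda_k+\eps\mu)$. By convexity,
$v(\hat\delta)=\hat c(u^*)-\hat\delta\norm{u^*}_X$ between them.

Since $E$ is finite, one $\eps$ works for all $u^*\in E$. The intercepts
$\hat c(u^*)$ are distinct and the slopes $-\norm{u^*}_X$ are negative. So $v$
has at least $\abs E$ pieces on $[0,\norm{X^\top c}_\infty]$, and
Lemma~\ref{lem:pieces} applies.
\end{proof}

\begin{theorem}\label{thm:DS}
For all $1\le r\le p$,
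\[
  3^{-r}\Bigl(\frac pr\Bigr)^{r-1}\le N_{\rm DS}(p,r)\le
  23^r\Bigl(\frac pr\Bigr)^{r-1}.
\]
In particular, $N_{\rm DS}(p,r)=\Theta(p^{r-1})$ for every fixed $r$.
\end{theorem}

\begin{proof}
We have $\floor{r/2}+\floor{(r-1)/2}=r-1$. So Theorem~\ref{thm:upper}(c) with
$m=n=p$ gives
\[
  N_{\rm DS}(p,r)\le2\,(50/9)^r(4p/r)^{r-1}\le23^r(p/r)^{r-1}.
\]
The lower bound is at most $1$, and hence trivial, if $r=1$ or $p<3r$.
Otherwise, let $q=\floor{p/r}-1$. Then $q\ge2$, $q\ge p/(2r)$ and
$(r-1)(q+1)+2\le p$. Lemma~\ref{lem:DS}, with zero columns appended to $X$,
yields at least $\frac12q^{r-1}\ge2^{-r}(p/r)^{r-1}$ iterations.
\end{proof}

\section{Extensions and Conclusion}\label{sec:conclusion}

Our lower bounds are statements about the value function, and each piece of $v$
needs its own dual solution. They therefore hold for every method that covers
the parameter range by intervals, with one dual certificate for each interval.
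This includes the parametric simplex method~\cite{PVLZ} and, in the case of
Theorem~\ref{thm:DS}, the primal-dual method of~\cite{AR}. By
Lemma~\ref{lem:pieces}, \Houdini{} uses the fewest intervals among all such
methods. The upper bounds do not automatically transfer to them, since they may
take additional degenerate steps.

Theorems~\ref{thm:main} and~\ref{thm:DS} settle the exponents of $m$, $n$ and
$p$, but they leave a factor exponential in $r$ undetermined. In particular, we
do not know the exact growth rate for square matrices of full rank.
Theorem~\ref{thm:upper}(a) bounds its base by $25/6$, while the construction
of~\cite{MY} has base $3$, and we have not improved the latter. Our instances
also rely on widely separated scales, so they make no claim about the behavior
of the method on typical data.

\end{document}
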